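# Classification below the nearest neighbor distance in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We want to predict a binary label from a random element $X$ of a separable metric space, the regression function being Lipschitz. Suppose that the small ball probabilities and the covering numbers of the law of $X$ are exponential in $r^{-1/\alpha}$. Nearest neighbors are then at distance of order $r_n=(\log n)^{-\alpha}$, and $r_n$ is the classical rate of convergence. We show that no classifier has worst-case excess risk of smaller order than $r_n/\log n$. Our main result is that this faster rate is attained when the law of $X$ has an $L^q$ density, $q>1$, with respect to a suitable Lipschitz image of an i.i.d. sequence. No Hilbert structure is needed. For Brownian motion and regular scalar diffusions in the uniform norm, the minimax rate is thus $(\log n)^{-3/2}$. In that setting, the best rate of nearest neighbor rules, and of all local averages whose weights do not depend on the labels, is $(\log n)^{-1/2}$. Finally, for a Gaussian measure with such small balls on any separable Banach space, the minimax risk is $O(r_n/\sqrt{\log n})$.

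**Key-words:** Classification, Minimax rates, Functional data, Small ball probabilities, Metric entropy

## 1 General definitions and results about rates of convergence

Let $(\mathcal F,d)$ be a separable metric space and $(X,Y)$ a random pair in $\mathcal F\times\{0,1\}$. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1|X=x)$ for the regression function. A classifier $g_n$ is built from $n$ independent copies $(X_i,Y_i)$ of this pair. It is compared with the Bayes classifier $g^*=\mathbb 1_{\{\eta\ge1/2\}}$ through the excess risk
$$\mathcal E(g_n,\eta)=\mathbb P(g_n(X)\ne Y)-\mathbb P(g^*(X)\neq Y).$$
The following facts can be found in [10].

**Proposition 1 (Excess risk).** *One has $\mathcal E(g_n,\eta)=\mathbb E\big[|2\eta(X)-1|\,\mathbb 1_{\{g_n(X)\ne g^*(X)\}}\big]$. If $g_n=\mathbb 1_{\{\eta_n\ge1/2\}}$, then $\mathcal E(g_n,\eta)\le2\,\mathbb E|\eta_n(X)-\eta(X)|$.*

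**Definition 1 (Minimax risk).** *Let $\mathcal L$ be the set of $1$-Lipschitz functions from $\mathcal F$ to $[0,1]$. The minimax risk under $\mu$ is*
$$R_n(\mu)=\inf_{g_n}\ \sup_{\eta\in\mathcal L}\ \mathcal E(g_n,\eta),$$
*where the classifiers may depend on $\mu$.*

**Definition 2 (Local averaging).** *A local averaging rule predicts $1$ when $\sum_iW_i(X)Y_i\ge1/2$, for nonnegative weights with sum $1$. The weights may depend on $\mu$, on $X,X_1,\dots,X_n$ and on auxiliary randomness, but not on the labels.*

The $k$-nearest neighbor rule is the main example. Cérou and Guyader [9] proved that it is consistent under a differentiation condition on $\eta$, which has to be taken in its almost everywhere form (see [20]). They also showed that it can fail for a Gaussian measure, and they ended by doubting that it is the right method in infinite dimension. For $\eta\in\mathcal L$ consistency is automatic, so the question becomes: how far is this rule from $R_n(\mu)$?

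The usual bounds for nearest neighbor and kernel rules are of the order of the distance from $X$ to its neighbors [6, 11, 12]. Such rates are optimal for estimation at a fixed point (Mas [16]), and in the worst case over the laws $\mu$ on a set of given entropy (Meister [17]). Neither statement determines $R_n(\mu)$ for a given process.

Recent work on this fixed-law problem concerns Euclidean and Hilbert norms [1, 2, 7, 15]. The closest result is due to Liu [15]. In a Hilbert space, with independent Gaussian or uniform coordinates whose variances are of order $j^{-\tau}$, the minimax root mean squared error for scalar Lipschitz regression is of order $(\log n)^{-(\tau+1)/2}$. This is the nearest neighbor distance divided by $\log n$. The upper bound comes from a weighted Hermite expansion. For Brownian motion in the uniform norm, the Hermite argument gains only $\sqrt{\log n}$ (see Section 3.3).

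We show that the factor $\log n$ does not depend on Hilbert geometry. Under a small ball hypothesis, it is the largest possible gain in any metric space (Theorem 1). Under an additional independence condition, it is achieved (Theorem 2). For regular scalar diffusions in the uniform norm, it is exactly what the best local averaging rule loses (Theorem 3).

In the following, $B_{x,r}$ is the closed ball with center $x$ and radius $r$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the objects appearing in the hypotheses, never on $n$, on $\eta$, or on the integers $N$ and $M$ introduced below. All bounds are for $n$ large enough, and $u_n\asymp v_n$ means $c\le u_n/v_n\le C$.

## 2 Minimax rates in general metric spaces

### 2.1 The size of small balls

Fix $\alpha>0$ and put $r_n=(\log n)^{-\alpha}$. Our first assumption describes the usual situation for functional data.

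**Hypothesis ($(\mathcal H_1)$: exponentially small balls).** There are $a,b>0$ such that, for all small $r>0$:

(i) every ball of radius $r$ has measure at most $\exp(-ar^{-1/\alpha})$;

(ii) some union of at most $\exp(br^{-1/\alpha})$ balls of radius $r$ has measure at least $1-r$.

We recall the classical upper bound.

**Proposition 2 (Rate of the nearest neighbor rule).** *Under $(\mathcal H_1)$, the $k$-nearest neighbor rule with $k=\lceil\sqrt n\rceil$ satisfies $\sup_{\eta\in\mathcal L}\mathcal E(g_n,\eta)\le Cr_n$.*

**Proof.** Choose $r=Cr_n$ so that (ii) involves at most $n^{1/4}$ balls. Those of measure less than $n^{-1/3}$ have total measure at most $n^{-1/12}$. By Chebyshev's inequality, each of the others contains at least $k$ sample points with probability $1-O(n^{-2/3})$. So the $k$ nearest neighbors of $X$ are within distance $2r$, except with probability $r+O(n^{-1/12})$. Given the positions, the average of their labels has variance at most $1/k$. Proposition 1 concludes. ∎

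The next result limits what any other method can gain.

**Theorem 1 (Lower bound in every metric space).** *Under $(\mathcal H_1)$,*
$$R_n(\mu)\ge c\,\frac{r_n}{\log n}.$$

**Proof.** Choose $r=cr_n$ so that all balls of radius $3r$ have measure at most $1/(2n)$. By (ii), there are points $z_1,\dots,z_m$, with $\log(10m)\le C\log n$, such that $U=\bigcup_iB_{z_i,r}$ has measure at least $1/2$. Put $\tau=r/\log(10m)$.

We separate these balls with the exponential shifts of Miller, Peng and Xu [19]. Let $T_1,\dots,T_m$ be independent exponential variables with mean $\tau$. Define $S_0(x)=-2r$ and, for $1\le i\le m$,
$$S_i(x)=T_i-d(x,z_i),\qquad \varphi_i=\frac12\min\Big\{\tau,\ \Big(S_i-\max_{0\le j\le m,\ j\ne i}S_j\Big)_+\Big\}.$$
The functions $\varphi_i$ are $1$-Lipschitz, and the sets $A_i=\{\varphi_i>0\}$ are disjoint. Let $G=\{\sum_i\varphi_i=\tau/2\}$.

Fix $x\in U$. For every real $u$, we have $\mathbb P(T_i>u+\tau)\ge e^{-1}\mathbb P(T_i>u)$. Apply this conditionally on the other variables and sum over $i$. It follows that, with probability at least $e^{-1}$, the largest of $S_1(x),\dots,S_m(x)$ exceeds all the others by at least $\tau$. This largest value is also at least $-r\ge S_0(x)+\tau$. Hence $\mathbb E\mu(G)\ge1/(2e)$.

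Moreover $\mathbb P(\max_iT_i>r)\le1/10$, and $1/(2e)-1/10>1/16$. So we can fix the $T_i$ in such a way that $\mu(G)\ge1/16$ and $\max_iT_i\le r$. Then $A_i\subset B_{z_i,3r}$, which gives $\mu(A_i)\le1/(2n)$.

Now take independent uniform signs $\omega_i$, and let
$$\eta=\frac12+\frac12\sum_i\omega_i\varphi_i.$$
At most two terms contribute to a difference $\eta(x)-\eta(x')$, so $\eta\in\mathcal L$. Given $X\in G\cap A_i$, the set $A_i$ contains no sample point with probability at least $1/2$. In that case the data are independent of $\omega_i$. Any classifier then differs from $g^*(X)$ with probability $1/2$, while $|2\eta(X)-1|=\tau/2$. By Proposition 1, its excess risk averaged over the signs is at least $\tau/128$. ∎

Thus $R_n(\mu)$ lies between $cr_n/\log n$ and $Cr_n$. Another assumption is needed to reach the lower value.

**Example: a space where nearest neighbors are optimal**

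Let $\mu$ be the uniform law on $\{0,1\}^{\mathbb N}$, with $d(x,x')=j^{-\alpha}$ when $j\ge1$ is the first index at which $x$ and $x'$ differ. Then $(\mathcal H_1)$ holds. For $N=\lceil\log_2(2n)\rceil$, the cylinders of length $N$ have measure at most $1/(2n)$ and mutual distances at least $N^{-\alpha}$. Give $\eta$ the value $(1\pm N^{-\alpha})/2$ independently on each of them. The last step of the proof above gives $R_n(\mu)\ge N^{-\alpha}/4$, so $R_n(\mu)\asymp r_n$.

### 2.2 The independence condition

Let $E_\alpha$ be the separable Banach space of real sequences $x=(x_j)_{j\ge1}$ such that
$$\|x\|_{E_\alpha}=\sum_{l\ge0}2^{-l\alpha}\max_{2^l\le j<2^{l+1}}|x_j|<\infty.$$
Let $\xi=(\xi_j)_{j\geq1}$ be an i.i.d. sequence whose common law has a unimodal density and finite moments of all orders. We denote the law of $\xi$ by $\pi$. The maximum over the $l$-th block has $L^p$ norm at most $2^{l/p}\|\xi_1\|_p$. Taking $p>1/\alpha$, we see that $\xi\in E_\alpha$ almost surely, and that the series defining its norm converges in every $L^p$, $p<\infty$.

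**Hypothesis ($(\mathcal H_2)$: independence condition).** There are such a sequence $\xi$ and a Lipschitz map $\Psi:E_\alpha\to\mathcal F$ for which $\mu$ has a density $\rho\in L^q(\mu_0)$ with respect to the law $\mu_0$ of $\Psi(\xi)$, for some $1<q<\infty$.

The map $\Psi$ need not be linear or injective, and no smoothness is required of $\rho$. Examples are given in Section 3. We can now state our main result.

**Theorem 2 (Minimax rate).** *Under $(\mathcal H_2)$, there is an estimator $\eta_n$, which does not depend on $\rho$, such that*
$$\sup_{\eta\in\mathcal L}\ \mathbb E\big[(\eta_n(X)-\eta(X))^2\big]\le C\Big(\frac{r_n}{\log n}\Big)^2.$$
*If part (i) of $(\mathcal H_1)$ also holds, with the same $\alpha$, then so does part (ii), and*
$$R_n(\mu)\asymp\frac{r_n}{\log n}=(\log n)^{-\alpha-1}.$$

The idea is the following. We cut the sequence space into boxes of diameter about $r_n$. On each box, the Lipschitz condition bounds the *sum* of the influences of the coordinates by $Cr_n$. A sample of size $n$ is large enough to learn interactions up to order $c\log n$, and this divides the error by $\log n$. Since the influences are only controlled in $L^1$, we expand the level sets of $\eta$ rather than $\eta$ itself.

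**Proof.** Let $N$ be a large integer, $\varepsilon=N^{-\alpha-1}$ and $p=2q/(q-1)$. We say that a finite set is *small* if the logarithm of its cardinality is at most $e^{CN}$. The heart of the proof is the following claim:
$$\mathcal L\text{ contains a small }C\varepsilon\text{-net for the norm of }L^p(\mu_0).\tag{1}$$

For $\eta\in\mathcal L$, the function $\eta\circ\Psi/\max(1,\operatorname{Lip}\Psi)$ is $1$-Lipschitz on $E_\alpha$. Setting the coordinates of index greater than $M$ to zero changes it by at most $\varepsilon$ in $L^p(\pi)$, for some $M$ which does not depend on $\eta$. So we work on $\mathbb R^M$ with the norm of $E_\alpha$, and still write $\pi$ for the product law. For $0<s\le1$, define
$$\mathcal C(s)=\{f:\mathbb R^M\to[-1,1]\ :\ f\text{ is }1\text{-Lipschitz and }\pi(f\ne0)\le s\}.$$
It is enough to approximate $\mathcal C(1)$ within $C\varepsilon$ in $L^p(\pi)$ by a small set. Indeed, a net can always be moved inside the class it approximates by doubling its radius.

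We use the two sequences
$$\delta_j=\begin{cases}(j/N)^{\alpha+1}&\text{if }j\le N,\\ (j/N)^{\alpha/2}&\text{if }j>N,\end{cases}\qquad\qquad w_j=2+2\log_+(j/N).\tag{2}$$
The $l$-th term in the norm of $(w_j\delta_j)_j$ is at most $CN^{-\alpha}2^l/N$ if $2^l\le N$. Otherwise it is at most $CN^{-\alpha}(2^l/N)^{-\alpha/2}(1+\log(2^l/N))$. Therefore
$$\|(\delta_j)_j\|_{E_\alpha}\le\|(w_j\delta_j)_j\|_{E_\alpha}\le CN^{-\alpha}.\tag{3}$$

Let $\mathcal P_{j,0}$ be the partition of $\mathbb R$ into $(-\delta_j,\delta_j)$ and the intervals $\pm[i\delta_j,(i+1)\delta_j)$, $i\ge1$. Let $\mathcal P_{j,k}$ be obtained by cutting each of these intervals into $2^k$ parts of equal length. A *box* is a product $Q=\prod_jQ_j$ with $Q_j\in\mathcal P_{j,0}$. By Lemma 1 in the appendix, there is a family $\mathcal Q$ of at most $e^{CN}$ boxes of positive measure whose union has measure at least $1-e^{-N}$.

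**• Approximation of the level sets.**

Fix $Q\in\mathcal Q$. Conditionally on $Q$, the coordinates are independent. The $L^2$ space of the $j$-th one is the orthogonal sum of spaces $H_{j,k}$, $k\ge0$, defined as follows. The space $H_{j,0}$ consists of the constants. For $k\ge1$, the space $H_{j,k}$ consists of the $\mathcal P_{j,k}$-measurable functions on $Q_j$ which are orthogonal to the $\mathcal P_{j,k-1}$-measurable ones. Note that $\dim H_{j,k}\le2^k$.

Thus $L^2(Q,\pi)$ is the orthogonal sum of the spaces $H_{Q,m}=\bigotimes_jH_{j,m_j}$, indexed by $m\in\{0,1,\dots\}^M$. We extend their elements by zero outside $Q$. Let $V$ be the sum of the $H_{Q,m}$ with $Q\in\mathcal Q$ and $\sum_jw_jm_j\le N$. Since $e^{-w_j}=e^{-2}\min(1,N^2/j^2)$,
$$\dim V\le|\mathcal Q|\,e^N\prod_j\sum_{k\ge0}2^ke^{-w_jk}=|\mathcal Q|\,e^N\prod_j(1-2e^{-w_j})^{-1}\le e^{CN}.$$

Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto $V$. Let $\mathbb E_{j,k}$ be the conditional expectation given $(\xi_i)_{i\neq j}$ and the interval of $\mathcal P_{j,k}$ containing $\xi_j$. On $H_{Q,m}$, this operator is the identity if $m_j\le k$, and zero otherwise. So each component $h_{Q,m}$ of a function $h$ is counted $m_j$ times in $\sum_{k\ge0}\|h-\mathbb E_{j,k}h\|_2^2$. When $|h|\le1$, this gives
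$$\|h-\Pi h\|_2^2\le e^{-N}+\frac1N\sum_jw_j\sum_{k\ge0}\|h-\mathbb E_{j,k}h\|_2^2.\tag{4}$$

Now let $f\in\mathcal C(s)$ be nonnegative, and put $h_t=\mathbb 1_{\{f>t\}}$. Let $\xi^{j,k}$ be obtained from $\xi$ by drawing $\xi_j$ again from its conditional law in its interval of $\mathcal P_{j,k}$. Since $h_t$ is an indicator,
$$\|h_t-\mathbb E_{j,k}h_t\|_2^2=\tfrac12\,\mathbb E|h_t(\xi)-h_t(\xi^{j,k})|.$$
We integrate in $t$, and apply Lemma 2 of the appendix on intervals of length at most $2^{1-k}\delta_j$:
$$\int_0^1\|h_t-\mathbb E_{j,k}h_t\|_2^2\,dt=\tfrac12\,\mathbb E|f(\xi)-f(\xi^{j,k})|\le2^{1-k}\delta_j\,\mathbb E|\partial_jf(\xi)|.$$

The function $f$ is differentiable almost everywhere, and its gradient vanishes almost everywhere on $\{f=0\}$. At a point of differentiability, $\sum_jw_j\delta_j|\partial_jf|$ is the derivative of $f$ along a vector with coordinates $\pm w_j\delta_j$. By (3), it is at most $CN^{-\alpha}$. Hence $\sum_jw_j\delta_j\mathbb E|\partial_jf|\le CN^{-\alpha}s$, and (4) yields
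$$\int_0^1D(t)\,dt\le C\varepsilon s+e^{-N},\qquad\text{where }D(t)=\|h_t-\Pi h_t\|_2^2.\tag{5}$$

**• Nets in $L^1$.**

Let $\mathcal V$ be an $e^{-N}$-net of the unit ball of $V$ for the $L^2$ norm, with at most $(3e^N)^{\dim V}$ elements. Put $T=\lceil e^N\rceil$. By averaging, there is $u\in[0,1)$ such that the levels $t_i=(i+u)/T$, $0\le i<T$, satisfy $T^{-1}\sum_iD(t_i)\le\int_0^1D(t)\,dt$.

Choose $v_i\in\mathcal V$ within $e^{-N}$ of $\Pi h_{t_i}$. Wherever $h_{t_i}\ne\mathbb 1_{\{v_i>1/2\}}$, we have $|h_{t_i}-v_i|\ge1/2$. So
$$\|h_{t_i}-\mathbb 1_{\{v_i>1/2\}}\|_1\le4\|h_{t_i}-v_i\|_2^2\le8D(t_i)+8e^{-2N}.$$
Since $|f-T^{-1}\sum_ih_{t_i}|\le1/T$, inequality (5) gives
$$\Big\|f-\frac1T\sum_i\mathbb 1_{\{v_i>1/2\}}\Big\|_1\le C(\varepsilon s+e^{-N}).$$
There are at most $|\mathcal V|^T$ such approximants, so they form a small set. For a signed $f$, we treat its positive and negative parts separately. We have obtained a constant $C_1$ such that, uniformly in $e^{-N/2}\le s\le1$,
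$$\mathcal C(s)\text{ contains a small }C_1\varepsilon s\text{-net for the norm of }L^1(\pi).\tag{6}$$

**• From $L^1$ to $L^p$.**

The factor $s$ in (6) allows us to correct the large errors repeatedly. Put $\theta=4^{-p}$, $\lambda=C_1\varepsilon/\theta$ and $K=\lceil\log_2(1/\varepsilon)\rceil$. As $K=O(\log N)$, we have $\theta^K\ge e^{-N/2}$ for large $N$.

Start from $f_0\in\mathcal C(1)$. Given $f_k\in\mathcal C(\theta^k)$ with $k<K$, let $\tilde f_k$ be an approximation of it in the net (6) of $\mathcal C(\theta^k)$. Define
$$u_k=\frac{f_k-\tilde f_k}2,\qquad f_{k+1}=\operatorname{sign}(u_k)\,(|u_k|-\lambda)_+.$$
The function $f_{k+1}$ is $1$-Lipschitz and bounded by $1$. Markov's inequality gives $\pi(|u_k|>\lambda)\le\theta^{k+1}$, so $f_{k+1}\in\mathcal C(\theta^{k+1})$.

The difference $u_k-f_{k+1}$ is bounded by $\lambda$, and it vanishes outside a set of measure at most $2\theta^k$. Its $L^p$ norm is thus at most $2\lambda4^{-k}$. Also $\|f_K\|_p\le4^{-K}$. Iterating the identity $f_k=\tilde f_k+2f_{k+1}+2(u_k-f_{k+1})$, we get
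$$\Big\|f_0-\sum_{k<K}2^k\tilde f_k\Big\|_p\le2^{-K}+\sum_{k<K}2^{k+2}\lambda4^{-k}\le\varepsilon+8\lambda\le C\varepsilon.$$
Since $K=O(\log N)$, the possible sums $\sum_{k<K}2^k\tilde f_k$ form a small set. This proves (1).

**• The estimator.**

Take $N=\lfloor c\log n\rfloor$, with $c$ so small that the net $\mathcal L_n$ given by (1) satisfies $\log|\mathcal L_n|\le\sqrt n$. Let $\eta_n$ minimize $\sum_i(Y_i-f(X_i))^2$ over $f\in\mathcal L_n$. The losses lie in $[0,1]$, so Hoeffding's inequality for a finite class gives
$$\mathbb E\|\eta_n-\eta\|^2_{L^2(\mu)}\le\min_{f\in\mathcal L_n}\|f-\eta\|_{L^2(\mu)}^2+\sqrt{\frac{2\log(2|\mathcal L_n|)}n}.\tag{7}$$
By Hölder's inequality, $\|f-\eta\|^2_{L^2(\mu)}\le\|\rho\|_{L^q(\mu_0)}\|f-\eta\|^2_{L^p(\mu_0)}$. The right-hand side of (7) is therefore at most $C\varepsilon^2+Cn^{-1/4}$. This is the first assertion, and Proposition 1 gives $R_n(\mu)\le Cr_n/\log n$.

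Finally, apply Lemma 1 with $M=\infty$ and arbitrary $N$. By (3), the image under $\Psi$ of each box of $\mathcal Q$ lies in a ball of radius $CN^{-\alpha}$. There are at most $e^{CN}$ such balls. By Hölder's inequality, the complement of their union has $\mu$-measure at most $Ce^{-N(q-1)/q}$. So part (ii) of $(\mathcal H_1)$ holds. If part (i) holds as well, Theorem 1 gives the matching lower bound. ∎

**Remark.** Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal L$ in $L^2(\mu)$. Under both hypotheses, we have also proved that
$$\log\log\mathcal N(\varepsilon)\asymp\varepsilon^{-1/(\alpha+1)}\qquad\text{as }\varepsilon\to0.$$
The upper bound follows from (1). Conversely, a $c(\log n)^{-\alpha-1}$-net with at most $e^{\sqrt n}$ elements would, by (7), contradict Theorem 1 for small $c$.

**Remark.** Learning a Boolean function by truncating an orthogonal expansion and then rounding is the method of Linial, Mansour and Nisan [14]. Influences of continuous variables were studied through dyadic partitions by Bourgain *et al.* [8]. Austin [3] used influences to show that Lipschitz functions for the $\ell^\infty$ norm on a cube are close to functions of few coordinates. The first two steps above build on these ideas.

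## 3 Discussion

### 3.1 Random series

Let $\mathcal F$ be a separable Banach space and $X=\sum_j\xi_je_j$, with $\xi$ as in Section 2.2. Suppose that, for all $N\ge1$ and all finitely supported sequences with $|a_j|\le1$,
$$\Big\|\sum_{j\ge N}a_je_j\Big\|\le CN^{-\alpha}.\tag{8}$$
Applying (8) to each dyadic block shows that $\Psi(x)=\sum_jx_je_j$ is bounded on $E_\alpha$. So $(\mathcal H_2)$ holds.

When the order of summation is immaterial, it is enough to find index sets $J_l$, with $|J_l|\le C2^l$, such that $\|\sum_{j\notin J_l}a_je_j\|\le C2^{-l\alpha}$. Listing the elements of $J_0,J_1,\dots$ in turn then gives (8).

**Example: unconditional bases**

If $(e_j)$ is an unconditional basis of $\mathcal F$, then $(\mathcal H_1)$ alone implies $R_n(\mu)\asymp r_n/\log n$.

Indeed, for $N=2^l$ large, (ii) provides a ball $B$ of radius $CN^{-\alpha}$ and measure at least $e^{-N}$. Write $\sum_jx_je_j$ for its center. The law of $\xi$ given $X\in B$ has relative entropy at most $N$ with respect to the product measure $\pi$. The relative entropies of its marginals thus have sum at most $N$, and at most $8N$ of them exceed $1/8$. Let $J_l$ be the set of these indices.

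For $j\notin J_l$, Pinsker's inequality shows that conditioning changes the law of $\xi_j$ by at most $1/4$ in total variation. As this law has a density, $b_j=\mathbb E[\,|\xi_j-x_j|\mid X\in B]\ge c$. For a finite set $I$ disjoint from $J_l$, unconditionality and Jensen's inequality now give
$$\Big\|\sum_{j\in I}a_je_j\Big\|\le C\Big\|\sum_{j\in I}b_je_j\Big\|\le C\,\mathbb E\Big[\Big\|\sum_j(\xi_j-x_j)e_j\Big\|\ \Big|\ X\in B\Big]\le CN^{-\alpha}.$$
In a Hilbert space with variances of order $j^{-\tau}$, one has $\alpha=(\tau-1)/2$, which agrees with the scalar rate in [15].

**Example: fractional Brownian motion in the uniform norm**

Fractional Brownian motion with index $H\in(0,1)$ can be written as
$$X_t=\sum_{i,k\in\mathbb Z}2^{-iH}\big(\psi(2^it-k)-\psi(-k)\big)\,\xi_{i,k},\qquad0\le t\le1,$$
where $\psi$ is a Schwartz function and the $\xi_{i,k}$ are independent standard Gaussian variables [4, 18]. Put $A=H/(1-H)$. Let $J_l$ be the set of pairs with $-Al\le i\le l$ and $|k|\le2^{1+(l+i_+)/2}$, so that $|J_l|\le C2^l$.

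We bound the other terms in absolute value, with bounded coefficients in place of the $\xi_{i,k}$. A scale $i>l$ contributes at most $C2^{-iH}$, and a scale $i<-Al$ at most $C2^{i(1-H)}$. In the remaining terms, both arguments of $\psi$ have modulus at least $|k|/2\ge2^{l/2}$, so their sum decays faster than any power of $2^{-l}$. Hence (8) holds with $\alpha=H$.

Moreover, by Anderson's inequality and the classical centered estimate [13], every ball of small radius $r$ has measure at most $\exp(-cr^{-1/H})$. Thus $R_n(\mu)\asymp(\log n)^{-H-1}$.

### 3.2 Diffusion paths and the cost of local averaging

Let $\mu$ be the law on $C[0,1]$ of a solution of
$$dX_t=b(t,X)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0.\tag{9}$$
We assume that the drift $b$ is bounded and progressively measurable; it may depend on the whole past. We also assume that $\sigma>0$ is of class $C^1$, and that $\sigma$, $1/\sigma$ and $\sigma'$ are bounded. Wiener measure is a particular case. In general, $\mu$ need not be Gaussian, log-concave or a product measure.

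**Theorem 3 (Classification of diffusion paths).** *Let $\mu$ be the law of (9), under the assumptions above.*

*(a) For the distance of $L^p[0,1]$, with any $1\le p\le\infty$, one has $R_n(\mu)\asymp(\log n)^{-3/2}$. This rate is attained by a classifier which does not depend on $b$.*

*(b) For the uniform distance, every local averaging rule satisfies*
$$\sup_{\eta\in\mathcal L}\mathcal E(g_n,\eta)\ge c(\log n)^{-1/2}.$$
*The $k$-nearest neighbor rule with $k=\lceil\sqrt n\rceil$ attains this order.*

**Proof.** Let $\Lambda(u)=\int_{x_0}^udv/\sigma(v)$. The map $x\mapsto\Lambda\circ x$ is bi-Lipschitz for each of these distances. By Itô's formula, $\Lambda\circ X$ is a Brownian motion with a bounded drift added. By Girsanov's theorem, its law has a square integrable density with respect to Wiener measure.

(a) Expand Brownian motion in the Schauder basis. The $2^l$ functions of level $l$ have disjoint open supports and height $2^{-l/2-1}$. So (8) holds with $\alpha=1/2$ for the uniform norm, and therefore for each $L^p$ norm. Composing with $\Lambda^{-1}$ gives $(\mathcal H_2)$, with $q=2$ and a map $\Psi$ which does not depend on $b$.

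The Wiener measure of any $L^1$ ball of small radius $r$ is at most $\exp(-c/r^2)$ (see [13]). With the Cauchy-Schwarz inequality, this gives part (i) of $(\mathcal H_1)$ for every $p$. Theorem 2 applies.

(b) The upper bound is Proposition 2. For the lower bound, fix an integer $m$ and define, for $1\le j\le m$,
$$\Delta_j(x)=\sqrt m\,\big(\Lambda(x_{j/m})-\Lambda(x_{(j-1)/m})\big),\qquad\eta^{(j)}=\tfrac12+\kappa\,\chi(\Delta_j).$$
Here $\chi$ equals $1$ on $(-\infty,1]$, equals $-1$ on $[2,\infty)$, and is affine in between. We take $\kappa=c/\sqrt m$, so that each $\eta^{(j)}$ belongs to $\mathcal L$ and takes values in $[1/4,3/4]$.

Let $J(x)=\{j:\Delta_j(x)\ge2\}$. Say that a pair $(x,x')$ is *good* if $|J(x)|\ge m/100$ and at most a quarter of the indices $j\in J(x)$ satisfy $\Delta_j(x')>1$.

When $\Lambda\circ x$ and $\Lambda\circ x'$ are independent Brownian motions, the $\Delta_j(x)$ and $\Delta_j(x')$ are independent standard Gaussian variables. Such a variable exceeds $2$ with probability more than $0.02$, and exceeds $1$ with probability less than $0.16$. By Hoeffding's inequality, the pair is good except with probability at most $2e^{-cm}$. By the Cauchy-Schwarz inequality, a bound $Ce^{-cm}$ also holds under $\mu\otimes\mu$. We choose $m=\lceil C\log n\rceil$ so that, with probability at least $1/2$, all the pairs $(X,X_i)$ are good.

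On this event, the numbers $\sum_iW_i(X)\mathbb 1_{\{\Delta_j(X_i)>1\}}$ have average at most $1/4$ over $j\in J(X)$. So they are at most $1/2$ for at least $m/200$ indices in $J(X)$. For each such index,
$$\eta^{(j)}(X)=\tfrac12-\kappa\qquad\text{and}\qquad\sum_iW_i(X)\,\eta^{(j)}(X_i)\ge\tfrac12.$$

Suppose that the labels are drawn from $\eta^{(j)}$, and condition on the positions and the weights. The variable $Z=\sum_iW_i(X)(Y_i-\eta^{(j)}(X_i))$ is centered. The labels are independent with variances at least $3/16$, so $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hölder's inequality gives
$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\big(\mathbb EZ^2\ \mathbb P(Z>0)\big)^{1/2},$$
whence $\mathbb P(Z>0)\ge c$. When $Z>0$ and $j$ is one of the indices above, the rule predicts $1$ although $g^*(X)=0$.

The weights do not depend on $j$. Summing over $j$ in Proposition 1, we obtain
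$$\frac1m\sum_j\mathcal E(g_n,\eta^{(j)})\ge c\kappa\ge c(\log n)^{-1/2}.\qquad∎$$

**Remark.** The class $\mathcal L$ grows with $p$. For $p=\infty$ it contains functions of the maximum of the path and of its pointwise values. Part (a) shows that this does not affect the minimax rate.

**Remark.** In part (b), the neighbors may be computed with any distance, for instance after a projection on finitely many coefficients, and $k$ may vary with $X$. Choices that use the labels, such as the data splitting in [5], are not covered by this lower bound.

### 3.3 Gaussian measures in an arbitrary norm

For a general Gaussian measure, we do not have an expansion satisfying (8). The weighted Hermite approximation used in [1, 15] can still be adapted, and it shows that $r_n$ is not the minimax rate in any norm.

For a centered Gaussian measure, $(\mathcal H_1)$ holds as soon as $-\log\mu(B_{0,r})\asymp r^{-1/\alpha}$. Part (i) follows from Anderson's inequality, and part (ii) from [21, Theorem 2.1].

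**Theorem 4 (Gaussian measures on Banach spaces).** *If $\mu$ is a centered Gaussian measure on a separable Banach space and satisfies $(\mathcal H_1)$, then*
$$c\,\frac{r_n}{\log n}\le R_n(\mu)\le C\,\frac{r_n}{\sqrt{\log n}}.$$

**Proof.** The lower bound is Theorem 1.

The unit ball of the dual space is a compact subset of $L^2(\mu)$. Choose $\ell_1,\ell_2,\dots$ in this ball successively, each $\ell_k$ being at maximal $L^2(\mu)$ distance $\gamma_k$ from the span of the previous ones. The sequence $(\gamma_k)$ is nonincreasing. It is positive, because (i) excludes a finite-dimensional support.

Given $\ell_1(X),\dots,\ell_{k-1}(X)$, the variable $\ell_k(X)$ is Gaussian with variance $\gamma_k^2$. So every ball of radius $r$ has measure at most $\prod_{i\le k}(r/\gamma_i)\le(r/\gamma_k)^k$. By (ii), some ball of radius $Ck^{-\alpha}$ has measure at least $e^{-k}$. Hence $\gamma_k\le Ck^{-\alpha}$.

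Orthonormalizing the $\ell_k(X)$ gives independent standard Gaussian variables $G_k$. Since $\gamma_k\to0$, they determine $X$. By martingale convergence, $X=\sum_kG_ke_k$ in mean square, where $e_k=\mathbb E[G_kX]$. As in Theorem 2, it is enough to approximate the functions $f(v)=\eta(\sum_{k\le M}v_ke_k)$ on $\mathbb R^M$, with bounds independent of $M$.

At a point of differentiability of $f$, the Hahn-Banach theorem gives $\ell$ in the dual unit ball such that $\partial_kf=\ell(e_k)=\mathbb E[\ell(X)G_k]$ for all $k\le M$. Consequently $\sum_{k\ge j}(\partial_kf)^2\le\gamma_j^2$ for every $j$. With the sequence $(\delta_k)$ of (2), summation over dyadic blocks and (3) give
$$\sum_k\delta_k^2(\partial_kf)^2\le CN^{-2\alpha}.$$

Let $\hat f(m)$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $\mathbb E(\partial_kf)^2=\sum_mm_k\hat f(m)^2$. The terms with $\sum_k\delta_k^2m_k>N$ then have total squared norm at most $CN^{-2\alpha-1}$.

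The number of other multi-indices is at most $e^N\prod_k(1-e^{-\delta_k^2})^{-1}$. The factors are at most $2(N/k)^{2\alpha+2}$ for $k\le N$, and at most $1+C(N/k)^2$ for $k>N$. So this number is at most $e^{CN}$.

Taking an $e^{-N}$-net in the unit ball of the span of these polynomials, we see that $\mathcal L$ contains a small $CN^{-\alpha-1/2}$-net in $L^2(\mu)$. We conclude with (7) and Proposition 1, for $N=\lfloor c\log n\rfloor$. ∎

Two questions remain open. First, we do not know whether the lower bound in Theorem 4 is the true rate for every such Gaussian measure, as it is in the examples of Sections 3.1 and 3.2. Second, the classifier of Theorem 2 uses the reference law $\mu_0$ and searches a very large net. It would be useful to attain the same rate with a practical algorithm.

## A Technical lemmas

We keep the notation of the proof of Theorem 2.

**Lemma 1 (Typical boxes).** *For every $N\ge1$ and $1\le M\le\infty$, there are at most $e^{CN}$ boxes of positive measure in $\mathbb R^M$ whose union has $\pi$-measure at least $1-e^{-N}$. When $M=\infty$, these boxes are contained in $E_\alpha$.*

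**Proof.** Put
$$s_j=1+2\sum_{i\ge1}\mathbb P(|\xi_1|\ge i\delta_j)^{1/2},$$
which bounds the sum of $\mathbb P(\xi_j\in I)^{1/2}$ over $I\in\mathcal P_{j,0}$. Let $\beta=\max(2,4/\alpha)$. Since all moments are finite, $\mathbb P(|\xi_1|\ge t)^{1/2}\le C\min(1,t^{-\beta})$. It follows that
$$s_j\le C/\delta_j=C(N/j)^{\alpha+1}\quad(j\le N),\qquad s_j\le1+C\delta_j^{-\beta}\le1+C(N/j)^2\quad(j>N).$$

When $M=\infty$, the Borel-Cantelli lemma allows us to keep only the countably many boxes with $Q_j=(-\delta_j,\delta_j)$ for all large $j$. By (3), they lie in $E_\alpha$. In all cases, using $N!\ge(N/e)^N$, we find a constant $C_0$ such that
$$\sum_Q\pi(Q)^{1/2}\le\prod_js_j\le e^{C_0N}.$$
Keep the boxes of measure at least $e^{-2(C_0+1)N}$. There are at most $e^{2(C_0+1)N}$ of them. The others have total measure at most $e^{-(C_0+1)N}\sum_Q\pi(Q)^{1/2}\le e^{-N}$. ∎

**Lemma 2 (Resampling in an interval).** *Let $U$ and $U'$ be independent, with the law of $\xi_1$ conditioned on an interval of length $L$ and of positive probability. For every Lipschitz function $h$ on this interval,*
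$$\mathbb E|h(U)-h(U')|\le2L\,\mathbb E|h'(U)|.$$

**Proof.** Let $F$ and $\phi$ be the distribution function and the density of $U$. This density is unimodal. So $F(t)\le L\phi(t)$ to the left of its mode, and $1-F(t)\le L\phi(t)$ to the right. A point $t$ lies between $U$ and $U'$ with probability $2F(t)(1-F(t))$. Therefore
$$\mathbb E|h(U)-h(U')|\le2\int|h'|\,F(1-F)\le2L\int|h'|\,\phi.\qquad∎$$
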